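\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\textit{\roman*})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Restart of FISTA with accelerated linear convergence on unbounded and infeasible problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restart schemes give fast gradient methods an accelerated linear rate under a quadratic functional growth condition, provided that the problem has a solution. In model predictive control these methods are applied to a dual problem that is unbounded whenever the constraints cannot be met, and the usual restart conditions may then never be triggered. This paper shows that solvability is not needed. We give a restart scheme for FISTA, driven by objective values only, that converges linearly to the solution of the closest feasible problem. It knows neither the growth parameter nor whether the problem is feasible. Its leading constant can be made arbitrarily close to that of the optimal fixed-rate restart applied directly to the closest feasible problem. The scheme alternates between short and very long runs, and we prove that this is unavoidable: no scheme with non-decreasing, tolerance-independent periods is accelerated on both feasible and infeasible problems. For strongly convex quadratic programs with bounded constraint sets, we obtain an exact infeasibility certificate in a number of iterations logarithmic in the inverse of the distance to feasibility.
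\end{abstract}

\begin{IEEEkeywords}
Convex Optimization, Restart Schemes, Linear Convergence, Infeasibility Detection, Model Predictive Control.
\end{IEEEkeywords}

\section{Introduction}

Accelerated first order methods such as FISTA \cite{Beck} are a standard way of solving the quadratic programs (QPs) of model predictive control (MPC). When there are state constraints, the method is commonly applied to the dual problem \cite{Pu}, \cite{Patrinos}.

These methods tend to oscillate, and restarting them is the usual remedy. The functional and gradient conditions of \cite{ODC} are popular heuristics. Under a quadratic functional growth (QFG) condition, a well chosen fixed period gives an accelerated linear rate \cite{Necoara}, but it depends on the growth parameter. Alamo, Krupa and Limon \cite{AKL} obtain the same rate, with about $48\%$ more iterations, from objective values alone. Other schemes that adapt to the growth parameter are given in \cite{FQ}, \cite{Aujol}, and more general growth conditions are treated in \cite{Roulet}, \cite{RG}, \cite{WG}.

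All of these results concern problems that have a solution. In MPC, a disturbance can move the state to a point from which the constraints cannot be satisfied. The dual objective is then unbounded, and the solver does not know this in advance. One would like it to report infeasibility and to return the best input among those that violate the constraints the least. We ask whether a restart scheme can do so as fast as it solves a feasible problem.

Infeasible problems have been studied for other algorithms. ADMM produces certificates of infeasibility in the limit \cite{Banjac}, and optimal sublinear rates for fixed-point iterations are given in \cite{Park}. The augmented Lagrangian method converges linearly on the closest feasible QP \cite{Chiche}, but each of its iterations is itself an optimization problem. For linear programs, a restarted Halpern primal-dual method finds certificates at an accelerated linear rate \cite{LuYang}. The behaviour of FISTA without minimizers is considered in \cite{BBW}. The work closest to ours is by Sakabe \cite{Sakabe}, who treats smooth unbounded functions $f$. There, Nesterov's method without restart is shown to recover the minimum-norm slope $v$ of $f$ with squared error $O(1/k^2)$, and to minimize the tilted function $f-\ip{v}{\cdot}$. We are not aware of an accelerated linear rate for a fast gradient method on unbounded problems.

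We start by extending the observation on the tilted function to composite objectives, as required for inequality constraints. This does not make the existing adaptive schemes applicable, because $v$ is unknown and the tilted function cannot be evaluated. Our main results are the following.
\begin{enumerate}
\item A scheme that is accelerated on both solvable and unbounded problems must, on one and the same problem, make arbitrarily long runs and keep returning to short ones. This excludes every scheme whose periods are non-decreasing and independent of the tolerance, such as that of \cite{AKL}, whatever its restart test (Theorem~\ref{th:lower}).
\item A scheme based on four objective values per doubling of the iteration count attains the accelerated linear rate on both kinds of problems. Its leading constant is $1+4/K$ times that of the optimal fixed-rate scheme, where the integer $K\geq2$ is chosen by the user (Theorem~\ref{th:main}).
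\end{enumerate}

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:lower} and~\ref{sec:scheme} contain the two results, Section~\ref{sec:mpc} applies the second one to MPC, and Section~\ref{sec:conclusions} concludes. Proofs are collected in the appendix.

\subsubsection*{Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\dist(x,X)$ is the distance from $x$ to the set $X$. We write $\dom f$ for the effective domain of $f$, $\partial f$ for its subdifferential, and $e$ for Euler's number.

\section{Problem statement}\label{sec:problem}

Let $f=h+\Psi$, where $h:\R^d\to\R$ is convex with $L$-Lipschitz gradient, $L>0$, and $\Psi:\R^d\to(-\infty,\infty]$ is proper, closed and convex. We allow $\inf f=-\infty$.

\begin{notation}
Let $S$ be the set of $p\in\R^d$ for which $f-\ip{p}{\cdot}$ is bounded below. It is nonempty and convex.
\begin{enumerate}
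\item $v$ is the element of minimum norm of the closure of $S$.
\item $F\doteq f-\ip{v}{\cdot}$, $F^*\doteq\inf F$ and $\delta(x)\doteq F(x)-F^*$.
\item $\Omega$ is the set of minimizers of $F$, and $V(\rho)\doteq\{x:\delta(x)\leq\rho\}$.
\end{enumerate}
\end{notation}

If $f$ is bounded below, then $v=0$ and $\delta$ is the usual optimality gap. If $f$ is the dual objective of an infeasible QP, then $v$ is the smallest shift of the constraints that restores feasibility, and $F$ is the dual objective of the shifted QP. In both cases our goal is to make $\delta$ small.

\begin{assumption}\label{as}
The set $\Omega$ is nonempty and, for each $\rho>0$, there is $\mu_\rho>0$ such that
\[
\delta(x)\geq\frac{\mu_\rho}{2}\dist(x,\Omega)^2,\quad\forall x\in V(\rho).
\]
We write $n_\rho\doteq\max\{1,2\sqrt{L/\mu_\rho}\}$.
\end{assumption}

For $v=0$ this is the growth condition of \cite{AKL}. Section~\ref{sec:mpc} shows that it holds for the dual of every strongly convex QP, feasible or not.

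The proximal gradient step and the gradient mapping are
\begin{align*}
T(y)&\doteq\arg\min_x\Big\{\Psi(x)+\ip{\nabla h(y)}{x}+\frac L2\|x-y\|^2\Big\},\\
g(y)&\doteq L(y-T(y)).
\end{align*}
Let $t_0=0$, let $t_k$ be the positive root of $t_k^2-t_k=t_{k-1}^2$, and put $\beta_k=(t_k-1)/t_{k+1}$ for $k\geq1$. Then $t_1=1$, $t_k\geq(k+1)/2$, and $\beta_k$ increases from $\beta_1=0$ to the limit $1$. Starting from $y_0=x_0\in\dom f$, FISTA computes
\begin{equation}\label{eq:fista}
x_k=T(y_{k-1}),\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).
\end{equation}
We write $\cA(x_0,k)\doteq x_k$ and call this computation a \emph{run} of length $k$. An \emph{iteration} is one evaluation of $T$.

Although \eqref{eq:fista} is applied to $f$, it satisfies the usual guarantees with respect to $F$, with no dependence on $\|v\|$. For $\Psi=0$, compare with \cite{Sakabe}.

\begin{property}\label{prop:tilt}
For all $x_0,u\in\dom f$ and $k\geq1$:
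\begin{enumerate}
\item $F(T(x_0))\leq F(x_0)-\frac{1}{2L}\|g(x_0)-v\|^2$.
\item $F(\cA(x_0,k))-F(u)\leq\frac{2L}{(k+1)^2}\|x_0-u\|^2$.
\end{enumerate}
Hence, under Assumption~\ref{as}, for all $x_0\in V(\rho)$ and $k\geq0$,
\begin{equation}\label{eq:contract}
\delta(\cA(x_0,k))\leq\min\Big\{1,\Big(\frac{n_\rho}{k+1}\Big)^2\Big\}\,\delta(x_0).
\end{equation}
\end{property}
\noindent\emph{Proof.} See Appendix~\ref{app:tilt}.

\section{Fixed-rate and non-decreasing restart schemes}\label{sec:lower}

By \eqref{eq:contract}, each run of length $\lceil en_\rho\rceil$ divides $\delta$ by at least $e^2$. The optimal fixed-rate scheme of \cite{Necoara}, \cite{AKL}, started at $z_0\in V(\rho)$, therefore reaches $\delta\leq\epsilon<\delta(z_0)$ within
\begin{equation}\label{eq:fixed}
\lceil en_\rho\rceil\Big\lceil\frac12\ln\frac{\delta(z_0)}{\epsilon}\Big\rceil
\end{equation}
iterations, whether or not $f$ is bounded. This is our benchmark. It requires $n_\rho$, which is rarely known.

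To see what happens to adaptive schemes, take $\lambda\in(0,1/2)$ and
\begin{equation}\label{eq:example}
f(a,\zeta)=a+\frac\lambda2\zeta^2,\quad L=1,\quad z_0=(0,1),
\end{equation}
with $\Psi=0$. Here $v=(1,0)$ and $F=\lambda\zeta^2/2$. Along a run, $a$ falls by non-decreasing steps of size at least $1$, while $F$ stays in $[0,\lambda/2]$. Thus $f$ decreases at every iteration, and the functional condition of \cite{ODC} is never met. Neither is the exit condition of \cite{AKL},
\[
f(x_{\lfloor k/2\rfloor})-f(x_k)\leq\tfrac13\big(f(x_0)-f(x_{\lfloor k/2\rfloor})\big).
\]

A better test does not suffice to repair this. Call \emph{restart scheme} any deterministic rule that, after each iteration, either continues the current run or starts a new one from an iterate already available. The rule may use $L$, the points visited so far, and the values of $f$ and $\nabla h$ at them. As in \cite{AKL}, the tolerance plays no part in these decisions. We say that the scheme has \emph{complexity} $\Phi$ if it produces an iterate with $\delta\leq\epsilon$ within
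\[
\Phi(n_\rho)\big(1+\ln(\delta(z_0)/\epsilon)\big)
\]
iterations, for every $f$ and $\mu_\rho$ as in Assumption~\ref{as}, every $z_0\in V(\rho)$ and every $\epsilon\in(0,\delta(z_0))$. An accelerated rate corresponds to $\Phi(n)=O(n)$, and a non-accelerated one to $\Phi(n)$ of order $n^2$.

\begin{theorem}\label{th:lower}
Suppose that a restart scheme has complexity $\Phi(n)=o(n^2)$. Then there is $\lambda\in(0,1/2)$ for which the scheme behaves as follows on problem \eqref{eq:example}.
\begin{enumerate}
\item For some $\alpha>0$ and all large $N$, at least $\alpha N$ runs are started in the first $N$ iterations.
\item The run lengths $m_1,m_2,\dots$ satisfy $\liminf m_j<\infty$ and $\limsup m_j=\infty$.
\item If $\Phi(n)=Cn$ then, for every $N\geq1/\lambda$, more than $N/(64C^2)$ of the first $N$ iterations belong to a single run.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:lower}.

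In particular, no scheme with non-decreasing run lengths improves on the non-accelerated order. Short runs are needed to damp the oscillation of $\zeta$. Long runs are needed because the slope in $a$ could end further on, in which case the problem is solvable and the slope has to be crossed at accelerated speed.

\section{Proposed restart scheme}\label{sec:scheme}

The first task is to measure $\delta$ without knowing $v$ or $F^*$. The decrease of $f$ over a run is the sum of a term proportional to $\|v\|^2$, which depends only on the length of the run, and a remainder controlled by $\delta$. Algorithm~\ref{alg:probe} makes two runs of equal length and subtracts their decreases, so that the first term cancels exactly. The extra step before each run is needed to control the remainder. A call costs $2(m+1)$ iterations.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Gap estimate $[z^+,E]=\cA_p(z,m)$}\label{alg:probe}
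\KwIn{$z\in\dom f$, integer $m\geq1$}
$x\gets T(z)$, \quad $z'\gets\cA(x,m)$\;
$x'\gets T(z')$, \quad $z^+\gets\cA(x',m)$\;
$E\gets\frac1{11}\big|\,[f(x)-f(z')]-[f(x')-f(z^+)]\,\big|$\;
\KwOut{$z^+$, $E$}
\end{algorithm}

\begin{property}\label{prop:probe}
Let Assumption~\ref{as} hold, $z\in V(\rho)$ and $[z^+,E]=\cA_p(z,m)$. Then:
\begin{enumerate}
\item $E\leq\delta(z)$.
\item If $m+1\geq4n_\rho$, then $\delta(z^+)\leq E$.
\end{enumerate}
\end{property}
\noindent\emph{Proof.} See Appendix~\ref{app:probe}.

Algorithm~\ref{alg:main} calls Algorithm~\ref{alg:probe} with doubling lengths. These calls supply the long runs required by Theorem~\ref{th:lower}, and after $O(Kn_\rho)$ iterations their estimates are reliable. Between calls, a budget of $K2^j$ iterations is split into $M_j$ equal runs. The number $M_j$ is, up to an offset, the number of factors $e^2$ by which the estimate has fallen so far. Slow progress thus lengthens the period and fast progress shortens it. Runs of length zero are skipped.

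\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Restart for possibly unbounded problems}\label{alg:main}
\KwIn{$z_0\in\dom f$, integer $K\geq2$}
$z\gets z_0$\;
\For{$j=1,2,\dots$}{
$[z,E_j]\gets\cA_p(z,2^j-1)$\;
$s_j\gets3K+1+\frac12\ln\big(\max_{i\leq j}E_i/E_j\big)$, or $s_j\gets3K+1$ if $E_j=0$\;
$M_j\gets\lfloor s_j\rfloor$, \quad $k_j\gets\lfloor K2^j/M_j\rfloor$\;
\lFor{$i=1,\dots,M_j$}{$z\gets\cA(z,k_j)$}
}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold and $z_0\in V(\rho)$. Then $\delta(z)$ never increases in Algorithm~\ref{alg:main}. For every $\epsilon\in(0,\delta(z_0))$, the inequalities
\[
\delta(z)\leq\epsilon,\qquad\|g(z)-v\|^2\leq2L\epsilon
\]
hold after at most
\begin{equation}\label{eq:main}
\bar N(\epsilon)\doteq\Big(1+\frac4K\Big)\frac{e\,n_\rho}{2}\Big(\ln\frac{\delta(z_0)}{\epsilon}+6K+6\Big)
\end{equation}
iterations, including those of Algorithm~\ref{alg:probe}.
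\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

As $\epsilon\to0$, the ratio of \eqref{eq:main} to the benchmark \eqref{eq:fixed} tends to at most $1+4/K$. The corresponding ratio in \cite{AKL}, for solvable problems, is about $4/\ln15\approx1.48$. For $K\geq9$ the leading constant is therefore smaller even when $v=0$, at the price of a larger additive term. The class contains the smooth strongly convex functions, so the dependence $\sqrt{L/\mu_\rho}$ of the rate cannot be improved by any first order method in high dimension \cite{Nesterov}.

\section{Application to model predictive control}\label{sec:mpc}

After eliminating the states, a linear MPC problem reads
\begin{equation}\label{eq:qp}
\min_{\bu\in\cU}\;J(\bu)\quad\text{s.t.}\quad G\bu\in\cC,
\end{equation}
where $J$ is a $\sigma$-strongly convex quadratic and $\cU$, $\cC$ are nonempty polyhedra. The set $\cU$ contains the constraints that must hold exactly, such as input bounds, and may be the whole space. The dual problem is to minimize $f=h+\Psi$, with
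\[
h(x)=-\min_{\bu\in\cU}\{J(\bu)+\ip{x}{G\bu}\},\quad\Psi(x)=\sup_{w\in\cC}\ip xw .
\]
Any positive $L\geq\|G\|^2/\sigma$ is a Lipschitz constant of $\nabla h$. Let $\bu(x)$ be the minimizer that defines $h(x)$. Following \cite{Chiche}, the \emph{closest feasible problem} is \eqref{eq:qp} with the constraint $G\bu+p\in\cC$, where $p$ is the vector of least norm that makes it feasible. Let $\bu^*$ be its solution.

\begin{corollary}\label{cor:mpc}
The dual of \eqref{eq:qp} satisfies Assumption~\ref{as}, the least shift is $v$, and $F$ is the dual objective of the closest feasible problem. In the setting of Theorem~\ref{th:main}, after at most $\bar N(\epsilon)$ iterations:
\begin{enumerate}
\item $\|\bu(z)-\bu^*\|^2\leq2\epsilon/\sigma$.
\item Suppose that $\cU$ and $\cC$ are bounded, $v\neq0$ and $\epsilon<\|v\|^4/(2L\Lambda^2)$, where $\Lambda\doteq\max\{\|w-G\bu\|:w\in\cC,\bu\in\cU\}$. Then
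\begin{equation}\label{eq:farkas}
\min_{w\in\cC}\ip{g(z)}{w}>\max_{\bu\in\cU}\ip{g(z)}{G\bu},
\end{equation}
which proves that \eqref{eq:qp} is infeasible.
\end{enumerate}
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:mpc}.

The constants $n_\rho$ and $\delta(z_0)$ are those of the closest feasible problem. Given these constants and $\Lambda$, the time to certify infeasibility grows like $\ln(1/\|v\|)$. The sublinear rate of \cite{Sakabe}, which needs no growth condition, leads to a time of order $1/\|v\|$.

\begin{remark}
For bounded $\cU$ and $\cC$, Algorithm~\ref{alg:main} can be stopped when $\|g(z)\|\leq\tau$, for a tolerance $\tau>0$, or when \eqref{eq:farkas} holds. The latter test is explicit for boxes. One of the two tests is met as soon as $\|g(z)-v\|<\min\{\tau/2,\tau^2/(4\Lambda)\}$: the first if $\|v\|\leq\tau/2$, and the second otherwise. The number of iterations is thus logarithmic in $1/\tau$ however small $\|v\|$ may be.
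\end{remark}

\section{Conclusions}\label{sec:conclusions}

With a suitable restart scheme, FISTA solves the closest feasible problem at nearly the rate guaranteed when that problem and its growth parameter are given in advance. Objective values suffice for this, but the restart periods can no longer be monotone. The results are worst-case bounds, and we have not tested the scheme numerically. They are specific to FISTA and require the tilted function to have a minimizer. This is always so for \eqref{eq:qp}, but may fail with curved constraints such as an ellipsoidal terminal set.

\appendices

\section{Proof of Property~\ref{prop:tilt}}\label{app:tilt}

The function $f$ is the supremum of its affine minorants, whose slopes $p$ lie in $S$. By the definition of $v$, these slopes satisfy $\ip{p-v}{v}\geq0$. Hence
\begin{equation}\label{eq:recession}
F(x-sv)\leq F(x),\quad\forall x\in\R^d,\ s\geq0.
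\end{equation}

Claim (ii) of the next lemma is the basic inequality of \cite{Beck} with $(F,g-v)$ in place of $(f,g)$. The proof of (iii) adapts the refined descent lemma of \cite{Zhang}.

\begin{lemma}\label{lem:step}
Let $y\in\R^d$, $x=T(y)$ and $q=g(y)-v$. Then:
\begin{enumerate}
\item $\ip qv\geq0$.
\item $F(u)\geq F(x)+\ip{q}{u-y}+\frac1{2L}\|q\|^2$ for all $u$.
\item If $y\in\dom f$, then $\ip{g(x)-v}{v}\leq L(F(y)-F(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B(u)=h(u)-h(y)-\ip{\nabla h(y)}{u-y}$. This function is convex, and $0\leq B(u)\leq\frac L2\|u-y\|^2$. The optimality condition for $x$ is $g(y)-\nabla h(y)\in\partial\Psi(x)$, which gives
\begin{equation}\label{eq:subgrad}
F(u)-B(u)\geq F(x)-B(x)+\ip{q}{u-x},\quad\forall u.
\end{equation}
Taking $u=x-sv$ and using \eqref{eq:recession}, we get
\[
0\leq B(x-sv)\leq B(x)+s\ip qv,\quad\forall s\geq0.
\]
Letting $s\to\infty$ proves (i). Since $x+v/L=y-q/L$, convexity and the case $s=1/L$ give
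\begin{align*}
2B(x)&\leq B(y-q/L)+B(x-v/L)\\
&\leq\frac{\|q\|^2}{2L}+B(x)+\frac{\ip qv}{L}.
\end{align*}
Insert the resulting bound on $B(x)$ in \eqref{eq:subgrad}, and use $B(u)\geq0$ and $u-x=u-y+(q+v)/L$. This proves (ii).

For (iii), let $p=g(y)+\nabla B(x)$. Then $p-\nabla h(x)\in\partial\Psi(x)$, while $g(x)-\nabla h(x)\in\partial\Psi(T(x))$. Monotonicity of $\partial\Psi$ gives $\ip{p-g(x)}{g(x)}\geq0$, so $\|g(x)\|\leq\|p\|$. As $B$ is convex with $L$-Lipschitz gradient and $\nabla B(y)=0$,
\begin{align*}
0=B(y)&\geq B(x)+\ip{\nabla B(x)}{y-x}+\frac{\|\nabla B(x)\|^2}{2L}\\
&=B(x)+\frac{\|p\|^2-\|g(y)\|^2}{2L}.
\end{align*}
Now \eqref{eq:subgrad} with $u=y$ yields
\begin{align*}
2L(F(y)-F(x))&\geq\|p\|^2-\|g(y)\|^2+2\ip{q}{g(y)}\\
&=\|p\|^2+\|q\|^2-\|v\|^2\\
&\geq\|g(x)\|^2-\|v\|^2\\
&\geq2\ip{g(x)-v}{v}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:tilt}]
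Claim (i) is Lemma~\ref{lem:step}(ii) with $u=y=x_0$. For (ii), put $q_k=g(y_{k-1})-v$, $w_0=x_0$ and $w_k=x_{k-1}+t_k(x_k-x_{k-1})$. From \eqref{eq:fista},
\begin{align*}
t_ky_{k-1}&=(t_k-1)x_{k-1}+w_{k-1},\\
w_k&=w_{k-1}-t_k(q_k+v)/L.
\end{align*}
Hence $\tilde w_k\doteq w_k+t_k^2v/L$ satisfies $\tilde w_k=\tilde w_{k-1}-t_kq_k/L$. Apply Lemma~\ref{lem:step}(ii), with $y=y_{k-1}$, at the points $x_{k-1}$ and $u$. Adding the two inequalities with weights $t_{k-1}^2$ and $t_k$ gives
\begin{align*}
&t_{k-1}^2F(x_{k-1})+t_kF(u)-t_k^2F(x_k)\\
&\quad\geq t_k\ip{q_k}{u-w_{k-1}}+\frac{t_k^2}{2L}\|q_k\|^2\\
&\quad\geq t_k\ip{q_k}{u-\tilde w_{k-1}}+\frac{t_k^2}{2L}\|q_k\|^2\\
&\quad=\frac L2\|\tilde w_k-u\|^2-\frac L2\|\tilde w_{k-1}-u\|^2,
\end{align*}
where the second inequality uses $\ip{q_k}{v}\geq0$. Thus $t_k^2(F(x_k)-F(u))+\frac L2\|\tilde w_k-u\|^2$ is non-increasing. Its initial value is $\frac L2\|x_0-u\|^2$, and (ii) follows from $t_k\geq(k+1)/2$.

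For $k\geq1$, \eqref{eq:contract} follows by taking as $u$ first $x_0$ and then the projection of $x_0$ onto $\Omega$. For $k=0$ it holds because $n_\rho\geq1$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

On problem \eqref{eq:example}, a run of length $k$ multiplies $\zeta$ by a number $P_k(\lambda)$. We first show that, for most $\lambda$, little can be gained by restarting at a lucky zero crossing.

\begin{lemma}\label{lem:poly}
For almost every $\lambda\in(0,1/2)$ there is $\kappa\in(0,1)$ such that $P_k(\lambda)^2\geq\kappa e^{-3\lambda k}$ for all $k\geq0$.
\end{lemma}

\begin{proof}
Let $\omega=\sqrt{1-\lambda}$ and $Q_k=P_k/\omega^k$. Then $Q_0=1$, $Q_1=\omega$ and
\[
Q_{k+1}=(1+\beta_k)\omega Q_k-\beta_kQ_{k-1},
\]
so $Q_k$ is a polynomial of degree $k$ in $\omega$. The ratios $\pi_k=Q_k/Q_{k-1}$ satisfy $\pi_1'=1$ and $\pi_{k+1}'=1+\beta_k+\beta_k\pi_k'/\pi_k^2$. By induction and continuity, $\pi_k'\geq1$ wherever $Q_{k-1}\neq0$. The zeros of $Q_{k-1}$ split $(0,1)$ into at most $k$ intervals, so the set where $|\pi_k|<k^{-3}$ has measure at most $2k^{-2}$. By the Borel--Cantelli lemma, for almost every $\omega$ no $Q_k$ vanishes and $|Q_{k-1}|\leq k^3|Q_k|$ for all large $k$.

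Fix such an $\omega$. Since $\beta_k\to1$, the linear maps that take $(Q_k,Q_{k-1})$ to $(Q_{k+1},Q_k)$ converge to $(a,b)\mapsto(2\omega a-b,a)$. This map preserves the norm $(a^2-2\omega ab+b^2)^{1/2}$. The ratio of the norms of consecutive pairs therefore tends to $1$, and the norm of $(Q_k,Q_{k-1})$ is $e^{o(k)}$. It follows that $|Q_k|=e^{o(k)}$ and $\frac1k\ln P_k^2\to\ln(1-\lambda)>-3\lambda$. As no $P_k$ vanishes, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Problem \eqref{eq:example} satisfies Assumption~\ref{as} with $n_\rho=2/\sqrt\lambda$. Since $\Phi(n)=o(n^2)$, we can choose $\lambda$ as in Lemma~\ref{lem:poly} with $\Phi(2/\sqrt\lambda)\leq1/(4\lambda)$. For $N>1/(4\lambda)$, one of the first $N$ iterates then satisfies $\delta\leq e^{1-4\lambda N}\delta(z_0)$.

Let $\nu$ be the number of runs started in those iterations. Each iterate is reached from $z_0$ through initial segments of at most $\nu$ runs, of total length at most $N$. By Lemma~\ref{lem:poly} it satisfies $\delta\geq\kappa^\nu e^{-3\lambda N}\delta(z_0)$. Hence $\nu\ln(1/\kappa)\geq\lambda N-1$. This proves (i), which implies that every run ends and that $\liminf m_j<\infty$.

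Next fix $N\geq1/\lambda$, and let $m$ be the largest number of the first $N$ iterations that belong to one run. Since $\beta_k\leq1$, iteration $k$ of a run lowers $a$ by at most $k$. All the points visited thus have $a\geq-Nm$. Put $\rho=2Nm+1$ and
\[
\tilde f(a,\zeta)=H(a+\rho)-H(\rho)+\frac\lambda2\zeta^2,
\]
where $H(s)=s^2/2$ if $|s|\leq1$ and $H(s)=|s|-1/2$ otherwise. The function $\tilde f$ is convex, has a $1$-Lipschitz gradient, and equals $f$ for $a\geq-2Nm$. The scheme therefore performs the same first $N$ iterations on $\tilde f$ as on $f$.

The minimizer of $\tilde f$ is $(-\rho,0)$. Its gap $\tilde\delta$ satisfies $\tilde\delta(z_0)\leq\rho$, and $\tilde\delta\geq H(\rho-Nm)=\rho/2$ at the first $N$ iterates. None of them has $\tilde\delta\leq\tilde\delta(z_0)/e$.

On the set $\{\tilde\delta\leq\rho\}$ we have $|a+\rho|\leq\rho+1\leq4Nm$. Moreover, $H(s)\geq s^2/(8Nm)$ for $|s|\leq4Nm$, and $\lambda\geq1/(4Nm)$. So $\tilde f$ satisfies Assumption~\ref{as} with $\mu_\rho=1/(4Nm)$ at this level, that is, with $n_\rho=4\sqrt{Nm}$. The complexity bound for $\epsilon=\tilde\delta(z_0)/e$ gives
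\[
N<2\Phi\big(4\sqrt{Nm}\big).
\]
If $m$ stayed bounded as $N\to\infty$, the right-hand side would be $o(N)$. This completes (ii). For $\Phi(n)=Cn$ the inequality reads $m>N/(64C^2)$, which is (iii).
\end{proof}

\section{Proof of Property~\ref{prop:probe}}\label{app:probe}

Define $b_1=1$, $b_{i+1}=\beta_ib_i+1$ and $c_m=\sum_{i=1}^mb_i$. These numbers do not depend on the problem.

\begin{lemma}\label{lem:drift}
Let $F^*$ be finite, $z\in\dom f$, $x_0=T(z)$ and $x_m=\cA(x_0,m)$. Then $\xi\doteq f(x_0)-f(x_m)-c_m\|v\|^2/L$ satisfies
\[
0\leq\delta(x_0)-\delta(x_m)\leq\xi\leq11\,\delta(z).
\]
\end{lemma}

\begin{proof}
Let $q_i=g(y_{i-1})-v$ and $\gamma_i=\ip{q_i}{v}\geq0$. Define $r_1=q_1$ and $r_{i+1}=\beta_ir_i+q_{i+1}$. Then $\ip{r_i}{v}\geq0$, and \eqref{eq:fista} gives $L(x_{i-1}-x_i)=r_i+b_iv$. Since $f=F+\ip v\cdot$,
\begin{equation}\label{eq:xi}
\xi=\delta(x_0)-\delta(x_m)+\frac1L\sum_{i=1}^m\ip{r_i}{v}.
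\end{equation}
Together with Property~\ref{prop:tilt}(ii) for $u=x_0$, this proves the first two inequalities.

Summing the identities $t_{i+1}r_{i+1}=(t_i-1)r_i+t_{i+1}q_{i+1}$ gives $\sum_{i=1}^mt_iq_i=\sum_{i=1}^{m-1}r_i+t_mr_m$. Therefore
\begin{equation}\label{eq:rsum}
\sum_{i=1}^m\ip{r_i}{v}\leq\sum_{i=1}^mt_i\gamma_i.
\end{equation}
We bound the first two terms on the right separately. Since $y_0=T(z)$ and $y_1=T(x_0)$, Lemma~\ref{lem:step}(iii) gives $\gamma_1\leq L(\delta(z)-\delta(x_0))$ and $\gamma_2\leq L\delta(x_0)$. As $t_2<2$,
\begin{equation}\label{eq:first}
t_1\gamma_1+t_2\gamma_2\leq L(\delta(z)+\delta(x_0)).
\end{equation}

For the other terms, Lemma~\ref{lem:step}(ii) with $y=y_i$ and $u=x_i$ gives, for $i\geq1$,
\begin{align*}
&L(F(x_i)-F(x_{i+1}))\\
&\quad\geq\beta_i\ip{q_{i+1}}{r_i+b_iv}+\tfrac12\|q_{i+1}\|^2\\
&\quad=\tfrac12\|r_{i+1}\|^2-\tfrac12\beta_i^2\|r_i\|^2+(b_{i+1}-1)\gamma_{i+1}.
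\end{align*}
Also $L(F(x_0)-F(x_1))\geq\frac12\|r_1\|^2$. Adding these inequalities and using $\beta_i\leq1$, we obtain
\begin{equation}\label{eq:energy}
\sum_{i=1}^m(b_i-1)\gamma_i\leq L\delta(x_0).
\end{equation}
We have $b_i\geq t_i/2$ for all $i$. This is clear for $i=1$ and, inductively,
\[
t_{i+1}b_{i+1}\geq\frac{t_i^2-t_i}{2}+t_{i+1}=\frac{t_{i+1}^2+t_{i+1}-t_i}{2}\geq\frac{t_{i+1}^2}{2}.
\]
Numerically, $t_2=1.618\ldots$, $t_3=2.193\ldots$ and $t_4=2.749\ldots$ For $i\geq4$ we have $t_i>8/3$, so $8(b_i-1)\geq4t_i-8\geq t_i$. For $i=3$ we have $8(b_3-1)=8(t_2-1)/t_3>2.25>t_3$. Thus \eqref{eq:energy} implies $\sum_{i=3}^mt_i\gamma_i\leq8L\delta(x_0)$. With \eqref{eq:xi}--\eqref{eq:first}, this gives $\xi\leq\delta(z)+10\,\delta(x_0)\leq11\,\delta(z)$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:probe}]
Let $\xi$ and $\xi'$ be the quantities of Lemma~\ref{lem:drift} for the two runs of Algorithm~\ref{alg:probe}, so that $11E=|\xi-\xi'|$. Since $\delta(z')\leq\delta(z)$, both lie in $[0,11\delta(z)]$, which proves (i). If $m+1\geq4n_\rho$, then \eqref{eq:contract} gives $\delta(x)\geq16\,\delta(z')$ and $\delta(z')\geq\delta(x')\geq16\,\delta(z^+)$. Hence
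\[
11E\geq\delta(x)-\delta(z')-11\,\delta(z')\geq4\,\delta(z')\geq64\,\delta(z^+),
\]
which proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{lemma}\label{lem:scalar}
Let $R\geq2$, $s\geq R+2/R$, $M=\lfloor s\rfloor$ and $\theta=\max\{0,1+\ln(R/M)\}$. Then $s+M\theta\geq2R+1/R$.
\end{lemma}

\begin{proof}
For $t>0$ let $\chi(t)=t\max\{0,1+\ln(R/t)\}$. From $\ln(R/t)\geq1-t/R$ we get $\chi(t)\geq R-(t-R)^2/R$. Note that $M>R-1$. If $M\leq R+1$, then $\chi(M)\geq R-1/R$ and the claim follows. Otherwise we use that $t+\chi(t)$ is non-decreasing: its derivative is $1+\ln(R/t)$ for $t<eR$, and $1$ for $t>eR$. Then
\[
s+\chi(M)\geq R+1+\chi(R+1)\geq2R+1-\frac1R,
\]
and $1-1/R\geq1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $T(z)=\cA(z,1)$, inequality \eqref{eq:contract} shows that $\delta(z)$ never increases and that all runs start in $V(\rho)$. The bound on $\|g(z)-v\|$ follows from $\delta(z)\leq\epsilon$ by Property~\ref{prop:tilt}(i). It remains to count iterations. Define
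\[
R_j=\frac{K2^j}{e\,n_\rho},\qquad s^*=3K+1+\frac12\ln\frac{\delta(z_0)}{\epsilon}.
\]
Let $j_0$ be the first index with $2^{j_0}\geq4n_\rho$. Then $2^{j_0}<8n_\rho$, so $2\leq R_{j_0}<3K$. Hence there is $\ell\geq j_0$ with $R_\ell<s^*\leq2R_\ell$.

Let $z_{j,i}$ be the value of $z$ after $i$ of the $M_j$ runs of stage $j$, so that $z_{j,0}$ is the output of Algorithm~\ref{alg:probe}. The first $\ell$ calls to Algorithm~\ref{alg:probe} cost less than $4\cdot2^\ell$ iterations. The other runs up to $z_{\ell,i}$ cost at most $K2^\ell(1+i/M_\ell)$. So $z_{\ell,i}$ is obtained within
\begin{equation}\label{eq:count}
\Big(1+\frac4K\Big)e\,n_\rho\Big(1+\frac i{M_\ell}\Big)R_\ell
\end{equation}
iterations. If $E_j=0$ for some $j_0\leq j\leq\ell$, then $\delta(z_{\ell,0})=0$ by Property~\ref{prop:probe}(ii), and \eqref{eq:count} with $i=0$ proves the theorem. We assume from now on that these $E_j$ are positive.

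Let $\theta_j=\max\{0,1+\ln(R_j/M_j)\}$. Since $k_j+1>en_\rho R_j/M_j$, inequality \eqref{eq:contract} and Property~\ref{prop:probe}(ii) give
\begin{equation}\label{eq:stage}
\delta(z_{j,i})\leq e^{-2i\theta_j}E_j,\quad j\geq j_0,\ 0\leq i\leq M_j.
\end{equation}
By Property~\ref{prop:probe}(i), $E_{j+1}\leq\delta(z_{j,M_j})\leq e^{-2M_j\theta_j}E_j$. Therefore $s_{j+1}\geq s_j+M_j\theta_j$ for $j_0\leq j<\ell$. Initially, $s_{j_0}\geq3K+1\geq R_{j_0}+2/R_{j_0}$. Since $R_{j+1}=2R_j$, Lemma~\ref{lem:scalar} shows by induction that $s_j\geq R_j+2/R_j$ for $j_0\leq j\leq\ell$.

In particular $s_\ell\geq R_\ell$ and, by the same lemma, $s_\ell+M_\ell\theta_\ell\geq2R_\ell$. Interpolating between these inequalities,
\begin{equation}\label{eq:interp}
s_\ell+i\theta_\ell\geq(1+i/M_\ell)R_\ell,\quad0\leq i\leq M_\ell.
\end{equation}
Let $i$ be the first index for which the right-hand side is at least $s^*$. Property~\ref{prop:probe}(i) gives $E_j\leq\delta(z_0)$ for all $j$, so $E_\ell\leq e^{-2(s_\ell-3K-1)}\delta(z_0)$. By \eqref{eq:stage} and \eqref{eq:interp},
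\[
\delta(z_{\ell,i})\leq e^{-2(s^*-3K-1)}\delta(z_0)=\epsilon.
\]
Finally, $M_\ell>R_\ell-1\geq R_\ell/2$, so the minimality of $i$ gives $(1+i/M_\ell)R_\ell\leq s^*+2$. Substituting in \eqref{eq:count} yields \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor:mpc}}\label{app:mpc}

For every $p$,
\[
f(x)-\ip px=\sup_{\bu\in\cU,\,w\in\cC}\{\ip{x}{w-G\bu-p}-J(\bu)\}
\]
is the dual objective of the problem with constraint $G\bu+p\in\cC$. That problem is feasible exactly when $p$ lies in the polyhedron $\cC-G\cU$, and then the function is bounded below. Otherwise, strict separation gives a ray along which it tends to $-\infty$. Hence $S=\cC-G\cU$, which identifies $v$ and $F$. By QP duality, $F$ attains its minimum and $F^*=-J(\bu^*)$.

The function $h$ is convex and piecewise quadratic \cite[Thm.~11.14]{RW}, and $\Psi$ is a maximum of finitely many linear functions restricted to a polyhedral cone. We use the following result of Li \cite{Li}. If a convex piecewise quadratic function attains its minimum over a polyhedron, then there is $\gamma>0$ such that, on that polyhedron, the distance to the optimal set is at most $\gamma(\delta+\sqrt\delta)$, where $\delta$ is the optimality gap. Thus Assumption~\ref{as} holds with $\mu_\rho=2\gamma^{-2}(1+\sqrt\rho)^{-2}$.

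Let $J_z(\bu)=J(\bu)+\ip{z}{G\bu}$. Since $G\bu^*+v\in\cC$, we have $\Psi(z)-\ip vz\geq\ip{z}{G\bu^*}$. Therefore
\[
\delta(z)\geq J_z(\bu^*)-J_z(\bu(z))\geq\frac\sigma2\|\bu^*-\bu(z)\|^2,
\]
which proves (i). For (ii), every $p\in S$ satisfies $\ip vp\geq\|v\|^2$ and $\|p\|\leq\Lambda$. By Theorem~\ref{th:main},
\[
\ip{g(z)}{p}\geq\|v\|^2-\Lambda\|g(z)-v\|\geq\|v\|^2-\Lambda\sqrt{2L\epsilon}>0.
\]
As $S=\cC-G\cU$, this is \eqref{eq:farkas}.\hfill$\square$

\end{document}
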